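# Minimax projection designs: asymptotic optimality and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax projection design should cover the cube $[0,1]^p$ well, and should continue to do so whichever factors turn out to be inert. Existing constructions are either heuristic or optimal only up to constant factors. We show that a single $n$-point design can be minimax to within a factor $1+o(1)$ on all $2^p-1$ coordinate projections at once, and we determine exactly when this is possible: the necessary and sufficient condition is $\log\log p=o(\sqrt{\log n})$. In particular, it is possible whenever $p$ is bounded by a power of $n$. Beyond the threshold, and as long as $\log p=n^{o(1)}$, the logarithm of the unavoidable loss has order $(\log\log p)^2/\log n$. The construction does not require knowledge of the optimal covering constants.

## 1 Introduction

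The minimax designs of Johnson et al. (1990) make the largest distance from a point of the design space to the design as small as possible. They are natural for computer experiments, because this distance governs the worst-case error of an emulator. Usually, however, only some inputs of a simulator are active, and neither their identity nor their number is known in advance. What matters then is the projection of the design onto the active inputs, and a minimax design can have very poor projections. Building on the maximum projection designs of Joseph et al. (2015), Mak and Joseph (2018) introduced *minimax projection designs* for this reason. Their algorithm improves the projections of a given design without increasing its full-dimensional minimax distance. It works well in simulations, but gives no guarantee for any proper projection.

This leaves open whether the goal can be met at all. An experimenter who knew the $k$ active inputs would use an $n$-point minimax design on $[0,1]^k$. Let $\Psi(n,p)$ be the smallest factor within which one design can match this benchmark for every set of active inputs. The requirements appear to conflict. Each two-dimensional projection must be as efficient as a hexagonal lattice, each three-dimensional projection as efficient as the thinnest covering of space, and so on, although these projections share their coordinates. We prove that
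$$
\Big(\frac14-o(1)\Big)\frac{(\log\log p)^2}{\log n}-o(1)\;\le\;\log\Psi(n,p)\;\le\;C\,\frac{(\log\log p)^2}{\log n}+o(1)
$$
whenever $p\ge3$ and $\log p=n^{o(1)}$, where $C$ is an absolute constant. Ignorance of the active inputs therefore costs nothing asymptotically, until the number of candidates is far larger than any power of the run size.

Section 2 defines the criterion and reviews earlier work. Section 3 presents the three components of the construction. Section 4 combines them into the main theorem, and Section 5 lists some remaining questions. All proofs are in the Appendix.

## 2 Background and motivation

A design $\mathcal D$ is a finite list of points in $[0,1]^p$. For a nonempty $u\subseteq\{1,\dots,p\}$, let $\mathcal D_u$ be its projection onto the factors in $u$. Norms are Euclidean and logarithms are natural.

**Definition 1.** The *minimax distance* of $\mathcal D_u$ is
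$$\rho(\mathcal D_u)=\max_{x\in[0,1]^u}\ \min_{z\in\mathcal D_u}\|x-z\|.$$
Let $\rho_k(n)$ be the smallest minimax distance of an $n$-point design on $[0,1]^k$. The *projection loss* is
$$\Psi(n,p)=\min_{|\mathcal D|=n}\ \max_{u\ne\emptyset}\ \frac{\rho(\mathcal D_u)}{\rho_{|u|}(n)}.$$

Clearly $\Psi\ge1$, and $\Psi$ is nondecreasing in $p$. Throughout, we write $\Lambda=\log\log\max(p,16)$.

Two elementary facts will be used. If $\omega_k$ is the volume of the unit ball in $\mathbb R^k$, comparing volumes gives
$$\rho_k(n)\ge r_k:=(n\omega_k)^{-1/k},\qquad\text{where}\quad \tfrac15\sqrt k\,n^{-1/k}\le r_k\le\tfrac12\sqrt k\,n^{-1/k}.\tag{1}$$
Tiling the cube with scaled copies of a design gives $\rho_k(nt^k)\le\rho_k(n)/t$ for positive integers $t$. Hence
$$\gamma_k:=\inf_n n^{1/k}\rho_k(n)=\lim_{n\to\infty}n^{1/k}\rho_k(n)>0.\tag{2}$$
Kershner (1939) proved that $\gamma_2^2=2/\sqrt{27}$. Finding $\gamma_k$ in general is the classical sphere covering problem.

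### 2.1 Existing constructions

For fixed $p$, it is known that $\Psi(n,p)$ stays bounded. Indeed, $(t,m,s)$-nets (Niederreiter, 1992) and point sets of small dispersion (Bukh and Chao, 2022) meet every axis-parallel box of volume $C_p/n$. They therefore attain the order $n^{-1/k}$ on each $k$-dimensional projection. Orthogonal array-based Latin hypercubes (Tang, 1993) give a similar guarantee in the dimension equal to their strength. He (2017) rotates optimal lattices so that, for certain $p$, their projections have separation distance of optimal order.

None of these results gives the constants $\gamma_k$ on all projections, and we know of no published result that does so even for $p=3$. For the related quantization criterion, Pronzato and Zhigljavsky (2026) illustrate a trade-off between the full cube and its projections.

For large $p$, the discrete analogue is a *covering array*, in which any $k$ columns display all $b^k$ combinations of $b$ levels (Colbourn, 2004). The standard probabilistic constructions use about $kb^k\log p$ rows (Sarkar and Colbourn, 2016). For $k=2$, Gargano et al. (1993) found the optimal size as $p\to\infty$ with $b$ fixed. Our problem needs $(1+o(1))b^k$ rows, and the same rows must serve several values of $k$ at different resolutions.

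### 2.2 Motivating example: Latin hypercube designs

The usual way to protect projections is to optimize within the class of Latin hypercube designs. In these, each factor takes one value in each of the $n$ intervals of length $1/n$. This restriction already rules out a loss tending to one.

**Proposition 1.** *Every two-dimensional projection of an $n$-point Latin hypercube design has minimax distance at least $\{(\sqrt{27}/\pi)^{1/2}-o(1)\}\rho_2(n)$, where $(\sqrt{27}/\pi)^{1/2}>1.28$.*

The cause is a shortage of points near the boundary, an effect which van Dam (2008) used for other distances. The designs below accordingly spend a small fraction of their runs on boundaries.

## 3 Methodology

We first give a device that transfers designs on a few factors to very many factors. We then treat projections of bounded dimension, and finally all the others.

### 3.1 Role arrays

In each run, every factor will play the role of one factor of a much smaller design.

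**Definition 2.** Consider an array with $p$ columns, in which each entry consists of a word of length $m$ over $b$ letters, together with a label called its *role*. A *target* is a list $(a_1,\dots,a_k)$ of nonempty words of total length $m$. The array is a *role array* if each target can be assigned distinct roles $\sigma_1,\dots,\sigma_k$ with the following property. For any distinct columns $i_1,\dots,i_k$, some row has, for every $j$, role $\sigma_j$ and a word beginning with $a_j$ in column $i_j$.

Without the roles, this is an ordered covering array (Castoldi et al., 2022). It needs at least $b^m$ rows. With exactly $b^m$ rows it is a $(0,m,p)$-net, which for $m\ge2$ forces $p\le b+1$. A small excess of rows allows far more columns.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge1$ and $0<\eta\le1/2$, and suppose that*
$$\log b\ge C_0\{\Lambda+\log(2\Lambda)\log(m/\eta)\}.\tag{3}$$
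*Then there is a role array with $p$ columns, at most $(1+\eta)b^m$ rows, and at most $(m/\eta)^{C_0}$ roles.*

The proof indexes columns by polynomials in two variables. Restricting these to a line lets us reuse an array with far fewer columns. Reuse of this kind is familiar from perfect hash families (Martirosyan and Tran van Trung, 2004), where each restriction costs a full copy of the smaller array. Here the line is determined by the target, which avoids that cost.

The scheme fails if two of the chosen columns agree on that line. But then the line is a factor of their difference, and it can be recovered from two Taylor coefficients at one of its points. Far fewer points than lines need to be tried, so all failures can be repaired with few extra rows.

### 3.2 Low-dimensional projections

In dimension $k$, the minimax distance is decided at the scale $n^{-1/k}$. Different dimensions thus depend on different digits of the coordinates. The difficulty is that overlapping projections of the same dimension compete for the same digits.

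For a bounded number of factors, we resolve this by a variant of the block spreading method of Wilson (1974) and Blanchard (1995). It places a translate of an optimal design in every small cell of every projection. Interleaving the resulting digits with those of a role array gives the next result.

**Theorem 2.** *Fix $K\ge1$ and $\varepsilon>0$, and suppose that $\Lambda=o(\log n)$. For all large $n$, there is a design on $[0,1]^p$ with at most $n$ points such that*
$$\rho(\mathcal D_u)\le(1+\varepsilon)\gamma_kn^{-1/k}\qquad\text{whenever } |u|=k\le K.$$

### 3.3 High-dimensional projections

In high dimensions, a slight increase in radius greatly reduces the number of points needed. Each remaining dimension can therefore be given its own small share of the runs.

**Theorem 3.** *Let $C=3C_0$. For each $0<\varepsilon\le1/4$ there is a $K$ with the following property. If $\Lambda=o(\log n)$, then for all large $n$ there is a design on $[0,1]^p$ with at most $\varepsilon n$ points such that*
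$$\rho(\mathcal D_u)\le\exp\Big(7\varepsilon+\frac{C\Lambda^2}{\log n}\Big)\rho_k(n)\qquad\text{whenever } |u|=k>K.$$

The exponent has a simple explanation. Random covering, as in Rogers (1957), loses a factor $\log p$ in run size, and hence $e^{\Lambda/k}$ in distance. Role arrays remove this loss for $k\le\log n/(C\Lambda)$.

## 4 Minimax projection designs

Adding points never increases a minimax distance, so we take the union of the designs in Theorems 2 and 3. A counting argument shows that no design does essentially better.

**Theorem 4.** *Let $n\to\infty$, and let $p=p(n)$ satisfy $\Lambda=o(\log n)$. Then*
$$\Big(\frac14-o(1)\Big)\frac{\Lambda^2}{\log n}-o(1)\;\le\;\log\Psi(n,p)\;\le\;C\,\frac{\Lambda^2}{\log n}+o(1).$$

**Corollary 1.** *For an arbitrary sequence $p=p(n)$:*

1. *$\Psi(n,p)\to1$ if and only if $\Lambda=o(\sqrt{\log n})$;*
2. *$\Psi(n,p)$ is bounded if and only if $\Lambda=O(\sqrt{\log n})$.*

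Three features deserve comment. First, no sparsity is assumed: the same design serves every dimension from $1$ to $p$, even when $p>n$. Second, the benchmark is the best unrestricted design in each dimension, whether or not it resembles a lattice. Third, the obstruction at the threshold comes from projections of dimension about $2\log n/\Lambda$, which is of order $\sqrt{\log n}$. By Theorem 2, projections of bounded dimension can be kept asymptotically optimal well past this point.

## 5 Discussion

The aim of minimax projection designs can be achieved asymptotically, and Corollary 1 gives the exact range of $p$ in which this happens. These are existence results. The run sizes required by the proofs are very large, and the construction does not replace the algorithm of Mak and Joseph (2018) at practical sizes.

Two questions remain. One is the constant in Theorem 4. We have not optimized $C$, and it is natural to ask whether $1/4$ is the true value. The other is the rate at which $\Psi(n,p)$ tends to one for fixed $p$, which would indicate how much a numerical search can hope to gain.

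## References

Aistleitner, C., A. Hinrichs, and D. Rudolf (2017). On the size of the largest empty box amidst a point set. *Discrete Appl. Math.* 230, 146–150.

Blanchard, J. L. (1995). A construction for orthogonal arrays with strength $t\ge3$. *Discrete Math.* 137, 35–44.

Bukh, B. and T. Chao (2022). Empty axis-parallel boxes. *Int. Math. Res. Not.*, 13811–13828.

Castoldi, A. G., E. L. Monte Carmelo, L. Moura, D. Panario, and B. Stevens (2022). Ordered covering arrays and upper bounds on covering codes in NRT spaces. arXiv:2208.01410.

Colbourn, C. J. (2004). Combinatorial aspects of covering arrays. *Le Matematiche* 59, 125–172.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Faure, H. (1982). Discrépance de suites associées à un système de numération (en dimension $s$). *Acta Arith.* 41, 337–351.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

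Gargano, L., J. Körner, and U. Vaccaro (1993). Sperner capacities. *Graphs Combin.* 9, 31–46.

He, X. (2017). Lattice-based designs possessing quasi-optimal separation distance on all projections. arXiv:1709.02062.

Ingham, A. E. (1937). On the difference between consecutive primes. *Quart. J. Math.* 8, 255–266.

Johnson, M. E., L. M. Moore, and D. Ylvisaker (1990). Minimax and maximin distance designs. *J. Statist. Plann. Inference* 26, 131–148.

Joseph, V. R., E. Gul, and S. Ba (2015). Maximum projection designs for computer experiments. *Biometrika* 102, 371–380.

Kershner, R. (1939). The number of circles covering a set. *Amer. J. Math.* 61, 665–671.

Mak, S. and V. R. Joseph (2018). Minimax and minimax projection designs using clustering. *J. Comput. Graph. Statist.* 27, 166–178. arXiv:1602.03938.

Martirosyan, S. and Tran van Trung (2004). On $t$-covering arrays. *Des. Codes Cryptogr.* 32, 323–339.

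Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Pronzato, L. and A. Zhigljavsky (2026). Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507.

Rogers, C. A. (1957). A note on coverings. *Mathematika* 4, 1–6.

Sarkar, K. and C. J. Colbourn (2016). Upper bounds on the size of covering arrays. arXiv:1603.07809.

Tang, B. (1993). Orthogonal array-based Latin hypercubes. *J. Amer. Statist. Assoc.* 88, 1392–1397.

van Dam, E. R. (2008). Two-dimensional minimax Latin hypercube designs. *Discrete Appl. Math.* 156, 3483–3493.

Wilson, R. M. (1974). Constructions and uses of pairwise balanced designs. *Math. Centre Tracts* 55, 18–41.

## Appendix: Proofs

### Proof of Proposition 1

Let $R$ be the minimax distance of the projection. The discs of radius $R$ about its points cover the edge $\{0\}\times[0,1]$. The $i$th smallest first coordinate is at least $(i-1)/n$. Summing the lengths of the chords cut from this edge gives
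$$1\le2R+n\int_0^R2\sqrt{R^2-x^2}\,dx=2R+\pi nR^2/2.$$
Hence $nR^2\ge2/\pi-o(1)$, whereas $n\rho_2(n)^2\to2/\sqrt{27}$. ∎

### Proof of Theorem 1

Let $s\ge2m^6$ be a power of two. Roles will be elements of the field $\mathbb F_s$.

Let $g(T)$ be a polynomial of degree less than $m$, with coefficients in a field $F$ or in $F^3$. For $\sigma\in F$, let $H_\sigma(g)$ be the word listing its coefficients in the basis $1,T-\sigma,\dots,(T-\sigma)^{m-1}$. Given distinct $\sigma_1,\dots,\sigma_k$ and a target $(z_1,\dots,z_k)$, the Chinese remainder theorem gives exactly one $g$ such that each $H_{\sigma_j}(g)$ begins with $z_j$. We call it the *interpolant*. This is the principle behind the nets of Faure (1982).

**Lemma 1.** *If $q$ is a power of $s$, there is a role array with $q$ columns, $q$ letters, and at most $q^m(1+17m^7s^{-1}\log q)$ rows.*

*Proof.* Both columns and letters are elements of $F=\mathbb F_q$. Split the letters into $s/2$ classes of equal size, and name the classes by half of the roles. For each $g\in F[T]$ of degree less than $m$, form a row in which column $x$ has the word $H_x(g)$, with the class of its first letter as its role. These $q^m$ rows serve every target whose first letters lie in distinct classes.

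Other targets exist only if $m\ge2$. Reserve $m^2$ of the unused roles, written $\tau_{e,f}$ for $1\le e,f\le m$. Generate a random row as follows. Draw independent uniform classes $G_1,\dots,G_m$. Then, independently for each column:

- with probability $1-1/m$, draw a uniform class and use it as the role;
- otherwise, draw a uniform reserved role $\tau_{e,f}$ and take the class $G_e$.

The word in that column is uniform among those whose first letter is in the chosen class.

Consider a target of $k$ words in which $B\ge1$ classes are repeated, and $\mu\ge2B$ words belong to these classes. Assign the role $\tau_{e,f}$ to the $f$th word in the $e$th repeated class. Assign each other word its class. On any given $k$ columns, the random row has the required roles and prefixes with probability
$$\Big(1-\frac1m\Big)^{k-\mu}m^{-3\mu}\Big(\frac s2\Big)^{\mu-B}q^{-m}\ \ge\ \frac14\Big(\frac{s}{2m^6}\Big)^{\mu/2}q^{-m}\ \ge\ \frac{s\,q^{-m}}{8m^6}.$$
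There are at most $q^{2m}$ choices of a target and its columns, since it suffices to list the column and value of each of the $m$ prescribed letters. By the union bound, $\lfloor16m^7s^{-1}q^m\log q\rfloor+1$ independent rows serve all the remaining choices with positive probability. ∎

Now let $F=\mathbb F_q$ have characteristic two, and let $\mathcal V$ be the space of polynomials in $F[X,Y]$ of degree less than $D$ in each variable. A *line* is a pair $\theta=(\theta_0,\theta_1)\in F^2$. The restriction $x|_\theta=x(X,\theta_0+\theta_1X)$ of $x\in\mathcal V$ has degree less than $2D$.

**Lemma 2.** *If $q\ge2D$, there is a family $\mathcal P$ of at most $2D^2q$ additive maps $\mathcal V\to F^3$ with the following property. Whenever $x\ne0$ and $x|_\theta=0$, some $P\in\mathcal P$ maps $x$ to a nonzero multiple of $(\theta_0,\theta_1,1)$.*

*Proof.* Fix $\Xi\subseteq F$ of size $2D$. For $\xi\in\Xi$, $\zeta\in F$ and $1\le\mu<D$, let $t$ be the largest power of two dividing $\mu$. Let $A(x)$ and $B(x)$ be the $t$th roots of the coefficients of $Y^\mu$ and $X^tY^{\mu-t}$ in $x(\xi+X,\zeta+Y)$. Both are additive in $x$, because taking $t$th roots is an automorphism of $F$. Let $\mathcal P$ consist of the maps $P=(\zeta A+\xi B,\,B,\,A)$.

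Suppose that $x\ne0$ and $x|_\theta=0$. Write $x=(Y+\theta_0+\theta_1X)^\mu f$, with $1\le\mu<D$ and $f|_\theta\ne0$. As $f|_\theta$ has degree less than $2D$, it is nonzero at some $\xi\in\Xi$. Put $\zeta=\theta_0+\theta_1\xi$. The homogeneous part of degree $\mu$ of $x(\xi+X,\zeta+Y)$ is
$$f(\xi,\zeta)(Y+\theta_1X)^\mu=f(\xi,\zeta)(Y^t+\theta_1^tX^t)^{\mu/t}.$$
Since $\mu/t$ is odd, $A(x)\neq0$ and $B(x)=\theta_1A(x)$. Thus $P(x)=A(x)(\theta_0,\theta_1,1)$. ∎

**Lemma 3.** *Let $q\ge2m^2D$ be a power of $s$. Suppose that a role array has $q^{2D}$ columns, $b$ letters and $N$ rows. Then there is one with $q^{D^2}$ columns, $bq^3$ letters, the same set of roles, and at most $Nq^{3m}(1+3m^4D^3s^3/q)$ rows.*

*Proof.* Index the old columns by the polynomials in $F[X]$ of degree less than $2D$, and the new columns by $\mathcal V$. To *lift* an old row along $\theta$ is to give each new column $x$ the word and the role $\sigma(x)$ of the old column $x|_\theta$. A new letter is an old letter paired with an element of $F^3$. To complete a lifted row, we must therefore specify a word $z(x)$ over $F^3$ in each column.

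Fix a set $\mathcal H$ of $m^2D$ lines with $\theta_1=0$. A nonzero member of $\mathcal V$ vanishes on fewer than $D$ of them. Hence any $k\le m$ distinct columns have distinct restrictions to some line in $\mathcal H$.

For $g\in F^3[T]$ of degree less than $m$, let $\mathrm{top}(g)\in F^3$ be its coefficient of $T^{m-1}$. From each old row, form the following new rows.

**(a)** For each $g$ such that $\mathrm{top}(g)$ is a nonzero multiple of some $(\theta_0,\theta_1,1)$, lift along $\theta$ and put $z(x)=H_{\sigma(x)}(g)$.

**(b)** For each line in $\mathcal H$ and each $g$ such that $\mathrm{top}(g)$ has last coordinate zero, lift along that line and put $z(x)=H_{\sigma(x)}(g)$.

**(c)** Take every choice of a line in $\mathcal H$, a $g$ with $\mathrm{top}(g)=0$, distinct roles $\alpha,\beta$, positions $d,d'\le m$, and $c\in\mathbb F_s$, $\lambda\in F$, $P\in\mathcal P$. Lift along the line and start from $z(x)=H_{\sigma(x)}(g)$. If $\sigma(x)=\alpha$, add $\lambda P(x)$ to letter $d$. If $\sigma(x)=\beta$, add $c\lambda P(x)$ to letter $d'$.

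Per old row, these number at most $q^{3m}$, $m^2Dq^{3m-1}$ and $2m^4D^3s^3q^{3m-1}$, respectively. This gives the stated total.

A new target consists of an old target and words $z_1,\dots,z_k$ over $F^3$, of lengths $d_1,\dots,d_k$. Assign it the roles $\sigma_1,\dots,\sigma_k$ of the old target. Let $g$ be the interpolant of the $z_j$ at these roles, and put $y=\mathrm{top}(g)$. Take distinct columns $x_1,\dots,x_k$. Along any line on which their restrictions are distinct, some old row lifts to the required old prefixes and roles.

If the last coordinate of $y$ is zero, a row of type (b) serves the target. Otherwise $y$ is a nonzero multiple of some $(\theta_0,\theta_1,1)$. If the $x_j|_\theta$ are distinct, a row of type (a) serves it.

In the remaining case, say $x_1|_\theta=x_2|_\theta$. By Lemma 2 there is a $P\in\mathcal P$ such that $P(x_1)+P(x_2)$ is a nonzero multiple of $y$. Adding $v\in F^3$ to the last letter of $z_j$ changes the interpolant by
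$$v\,c_j(T-\sigma_j)^{d_j-1}\prod_{l\ne j}(T-\sigma_l)^{d_l},\qquad c_j=\prod_{l\ne j}(\sigma_j-\sigma_l)^{-d_l}\in\mathbb F_s\setminus\{0\},$$
and so changes its top coefficient by $c_jv$. Put $c=c_1/c_2$, and choose $\lambda$ with $c_1\lambda\{P(x_1)+P(x_2)\}=y$. Add $\lambda P(x_1)$ to the last letter of $z_1$, and $c\lambda P(x_2)$ to the last letter of $z_2$. The interpolant $g'$ of the altered words has $\mathrm{top}(g')=y+y=0$. A row of type (c), with $g'$ and $(\alpha,\beta,d,d')=(\sigma_1,\sigma_2,d_1,d_2)$, undoes both alterations. It therefore serves the target. ∎

*Proof of Theorem 1.* We may assume that $p\ge16$. Let $s$ be the least power of two with $s\ge(C_1m^7/\eta)^2$, where $C_1$ is a large absolute constant. Put $D_j=2^{2^j+2}$, so that $D_0=8$ and $D_{j+1}=D_j^2/4$. Let $q_j$ be the least power of $s$ with $q_j\ge s^5D_j^4$. Then $q_{j+1}\le q_j^2$, and hence
$$q_{j+1}^{2D_{j+1}}\le q_j^{D_j^2}.$$
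Let $J\ge0$ be least with $D_J^2\ge\log_2p$. Then $2^J\le2\Lambda$.

Start from Lemma 1 with $q=q_0^{16}$. Apply Lemma 3 with $(q,D)=(q_j,D_j)$ for $j=0,\dots,J$, discarding surplus columns. The result has at least $p$ columns. Its number of letters $b_0=q_0^{16}\prod_jq_j^3$ satisfies
$$\log b_0=O\{2^J+(J+1)\log s\}=O\{\Lambda+\log(2\Lambda)\log s\}.$$
Since $\log q_0=O(\log s)$ and $\sum_j1/D_j<1$, it has at most $b_0^m\exp\{O(m^7s^{-1}\log s)\}$ rows.

If $C_0$ is large enough in terms of $C_1$, then (3) gives $b/b_0\ge s^3$. For all large $x$ there is a prime in $[x,x+x^{2/3}]$ (Ingham, 1937). So there is a prime $\ell$ with $b\le\ell b_0\le(1+1/s)b$. Identify the roles with distinct elements of $\mathbb F_\ell$. Replace each row by $\ell^m$ rows, one for each $g\in\mathbb F_\ell[T]$ of degree less than $m$, pairing each word of role $\sigma$ with $H_\sigma(g)$. By interpolation, this gives a role array with $\ell b_0$ letters. Merge letters until $b$ remain.

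The number of rows is still at most $b^m\exp\{O(m^7s^{-1}\log s)\}$, which is at most $(1+\eta)b^m$ if $C_1$ is large. Finally, $s\le(m/\eta)^{C_0}$ if $C_0$ is large. ∎

### Proof of Theorem 2

We read a block of $w$ bits as an element of $\mathbb Z/2^w$.

**Lemma 4.** *Fix positive integers $K,M,w,h$, with $h$ divisible by $K!$. For each $k\le K$, fix a list $S_k$ of $2^h$ elements of $(\mathbb Z/2^w)^k$. Let $N$ be a sufficiently large multiple of $K!$, and put $d_k=(N-h)/k$. Then there is an array with $2^N$ rows and $M$ columns, whose entries are binary strings of length $d_1+w$, with the following property. Choose any $k\le K$ columns, and a prefix of length $d_k$ in each. Over the rows with these prefixes, the next $w$ bits in those columns run through a translate of $S_k$.*

*Proof.* Let $u$ range over the nonempty sets of at most $K$ columns, and let $L\le(M+1)^K$ be their number. Since columns can be deleted afterwards, we may enlarge $M$ so that $L\,2^{-(M-K-h)}<1/2$.

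Call positions $d_k+1,\dots,d_k+w$ of a string its $k$th *block*. For large $N$ the blocks are disjoint, so a row has $MKw$ block bits. Let $I$ be the set of all other bit positions of a row. For $|u|=k$, let $I_u\subseteq I$ consist of those among the first $d_k$ positions of the columns in $u$. Putting $N_0=N-MKw$, we have
$$|I_u|=k\{d_k-(K-k)w\}=N_0+a_u,\qquad a_u=MKw-k(K-k)w-h\ge M-K-h.$$

*Step 1: labels.* For $|u|=k$, split an assignment $z$ of the block bits into four parts:

- $x$, the blocks numbered above $k$ in the columns of $u$, which are the blocks lying inside the prefixes;
- $t\in(\mathbb Z/2^w)^k$, the $k$th blocks in these columns;
- $j$, the bits at $h$ fixed block positions outside these columns;
- $y$, the remaining block bits.

Define the label $\ell_u(z)=(t-S_k(j),y)$, where $j$ indexes the list $S_k$. It has $a_u$ bits, and we regard it as an element of $\mathbb F_2^{a_u}$. When $x$ and the label are fixed, $j$ is free and $t$ runs through a translate of $S_k$.

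*Step 2: a linear code.* Let $G:\mathbb F_2^{N_0}\to\mathbb F_2^I$ be a uniformly random linear map. Let $W_u$ be the space of vectors supported on $I_u$ and orthogonal to the image of $G$. We claim that, with positive probability:

1. $G$ followed by restriction to $I_u$ is injective for every $u$, so that $\dim W_u=a_u$;
2. the sum of the spaces $W_u$ is direct.

The first property fails with probability at most $\sum_u2^{-a_u}<1/2$.

If the second fails, there are distinct sets $u_0,\dots,u_e$ and nonzero vectors $\psi_i\in W_{u_i}$ with sum zero. Taking $e\ge1$ minimal makes $\psi_1,\dots,\psi_e$ linearly independent. For given sets, the number of tuples with these supports and sum zero is $2^{\sum_i|I_{u_i}|-|\bigcup_iI_{u_i}|}$. A tuple of rank $e$ is orthogonal to the image of $G$ with probability $2^{-eN_0}$. The product of these two numbers is at most
$$2^{LMKw-|I_{u_1}\setminus I_{u_0}|}.$$
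If $u_1\not\subseteq u_0$, then $|I_{u_1}\setminus I_{u_0}|\ge d_K$. If $u_1\subsetneq u_0$ and $|u_1|=k$, then $|I_{u_1}\setminus I_{u_0}|\ge d_k-d_{k+1}-w$. Both bounds tend to infinity with $N$, while the number of choices of the sets is fixed. This proves the claim.

*Step 3: the rows.* Fix such a $G$. A basis of $W_u$ defines a linear map $\phi_u:\mathbb F_2^I\to\mathbb F_2^{a_u}$ that depends only on the coordinates in $I_u$. By the second property, these maps are jointly surjective. For each $z$, choose $v(z)\in\mathbb F_2^I$ with $\phi_u(v(z))=\ell_u(z)$ for all $u$. The rows of the array are the $2^N$ pairs $(Gf+v(z),z)$, with $f\in\mathbb F_2^{N_0}$.

A choice of prefixes in the columns of $u$ specifies $x$ and a vector $c\in\mathbb F_2^{I_u}$. For a given $z$, some $Gf+v(z)$ restricts to $c$ if and only if $\ell_u(z)=\phi_u(c)$. Thus the prefixes fix exactly $x$ and the label, and Step 1 completes the proof. ∎

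*Proof of Theorem 2.* Choose $0<\delta\le1/2$ with $(1+\delta)^4\le1+\varepsilon$. Put $m=K!$ and $M=\lfloor(m/\delta)^{C_0}\rfloor$.

*The array on $M$ factors.* For a multiple $h$ of $K!$, put $R_k=(1+\delta)\gamma_k2^{-h/k}$. The points of $[0,1]^k$ within $R_k$ of its boundary can be covered, to within $R_k/2$, by a set $T_k\subseteq[0,1]^k$ of size $O_k(R_k^{1-k})=o(2^h)$. Using (2), fix $h$ so large that for all $k\le K$,
$$\rho_k(2^h)\le(1+\delta/2)\gamma_k2^{-h/k},\qquad |T_k|\le\delta2^h(M+1)^{-K}.$$
Then fix $w$ with $\sqrt K\,2^{-w}\le(\delta/2)\gamma_k2^{-h/k}$ for all $k\le K$. Elements of $(\mathbb Z/2^w)^k$ are the addresses of the dyadic cubes of side $2^{-w}$. Let $S_k$ list the addresses of the points of a $2^h$-point minimax design on $[0,1]^k$. Apply Lemma 4, and fix $N$.

For each set of $k\le K$ columns, each of the $2^{N-h}$ choices of prefixes, and each point of $T_k$, add one row. It has these prefixes, followed by the address of that point, and is otherwise arbitrary. The resulting array $E$ has at most $(1+\delta)2^N$ rows, and it has the following property.

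> $(*)$ Fix $k\le K$ columns and prefixes of length $d_k$. Pick any point in each dyadic cube addressed by the next $w$ bits of a matching row. The points picked have minimax distance at most $R_k$ on $[0,1]^k$.

Indeed, the points coming from the translate of $S_k$ cover the torus $\mathbb R^k/\mathbb Z^k$ to within $R_k$. So they cover, in the ordinary distance, every point farther than $R_k$ from the boundary. The added rows cover the rest.

*Transfer to $p$ factors.* Let $b$ be the largest integer with $(1+\delta)^2b^m2^N\le n$. Since $\Lambda=o(\log n)$, Theorem 1 with $\eta=\delta$ applies for large $n$. It gives a role array on the letters $0,\dots,b-1$, with at most $M$ roles. Identify these roles with distinct columns of $E$.

Form one design point from each pair consisting of a row of the role array and a row of $E$. This gives at most $n$ points. For factor $i$, the first row supplies a word and a role. The second row supplies a binary string, namely its entry in the column given by that role. Coordinate $i$ is the number in $[0,1)$ whose mixed-radix expansion is built in stages $k=K,K-1,\dots,1$. Stage $k$ appends the unused letters among the first $m/k$ of the word, in base $b$, and then the unused bits among the first $d_k+w$ of the string.

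The first $m/k$ letters and the first $d_k$ bits form an initial segment of this expansion. They specify an interval of length
$$L_k=b^{-m/k}2^{-d_k}=2^{h/k}(b^m2^N)^{-1/k},$$
and the next $w$ bits give the dyadic address within that interval.

Fix $u$ with $|u|=k\le K$, and a cell of the partition of $[0,1]^u$ into cubes of side $L_k$. The cell prescribes $m/k$ letters and $d_k$ bits for each factor in $u$. Some row of the role array has these letters, with distinct roles. By $(*)$, pairing this row with the rows of $E$ covers the cell to within $R_kL_k$. Hence, for large $n$,
$$\rho(\mathcal D_u)\le R_kL_k=(1+\delta)\gamma_k(b^m2^N)^{-1/k}\le(1+\delta)^4\gamma_kn^{-1/k}.\qquad∎$$

### Proof of Theorem 3

**Lemma 5.** *Let $k\le p$, $0<\varepsilon\le1/4$ and $0<r\le\sqrt k$. Suppose that some distribution on $\mathbb R^p$ has all its $k$-dimensional marginals giving mass at least $\alpha$ to each ball of radius $r$ centered in $[0,1]^k$. Then there is a design with at most*
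$$\frac{2k}{\alpha}\log\frac{p\sqrt k}{\varepsilon r}$$
*points such that $\rho(\mathcal D_u)\le(1+\varepsilon)r$ whenever $|u|=k$. If $r\le\varepsilon^2\sqrt k$, such a distribution exists with $\alpha=e^{-3\varepsilon k}\omega_kr^k$.*

*Proof.* A grid with at most $\sqrt k/(\varepsilon r)$ points per axis covers $[0,1]^k$ to within $\varepsilon r$. Take more than $\alpha^{-1}k\log\{p\sqrt k/(\varepsilon r)\}$ independent draws. By the union bound, with positive probability every grid point in every projection is within $r$ of a draw. Clipping coordinates to $[0,1]$ does not increase these distances.

For the last statement, use independent coordinates with density $(1+2\varepsilon)^{-1}\exp\{-\mathrm{dist}(y,[0,1])/\varepsilon\}$. On a ball of radius $r$ centered in the cube, the joint density of $k$ coordinates is at least $e^{-2\varepsilon k}e^{-\sqrt k\,r/\varepsilon}\ge e^{-3\varepsilon k}$. ∎

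*Proof of Theorem 3.* By increasing $p$, we may assume that $\Lambda\ge(\log n)^{1/3}$. For large $n$, this changes $C\Lambda^2/\log n$ by less than $\varepsilon$, so it suffices to prove the bound with $6\varepsilon$ in place of $7\varepsilon$. Choose $K\ge2/\varepsilon$ such that
$$4k\,e^{-\varepsilon k}\log\{(2k)^{C_0}\varepsilon^{-3}\}\le k^{-2}\qquad\text{for all }k>K.\tag{4}$$
Choose $\kappa>0$ with $e^{4\varepsilon-1/(2\kappa)}\le\varepsilon^2$.

For each $k$ with $K<k\le(\log n)^2$, we construct a design with at most $n/k^2$ points that handles all projections of dimension $k$. One further point handles all larger $k$. The union has at most $n/K+1\le\varepsilon n$ points.

*Case 1: $K<k\le\log n/(C\Lambda)$.* Put $r=\varepsilon^2\sqrt k$ and $b=\lfloor e^{-4\varepsilon}r/r_k\rfloor$. By (1),
$$\log b\ge k^{-1}\log n-O_\varepsilon(1)\ge2C_0\Lambda.$$
Also $\log(2\Lambda)\log(2k)\le\Lambda$ for large $n$. So Theorem 1, with $m=k$ and $\eta=1/2$, gives a role array with at most $2b^k$ rows and $M\le(2k)^{C_0}$ roles. Lemma 5 gives a design $\mathcal E$ on $[0,1]^M$ whose $k$-dimensional projections have minimax distance at most $(1+\varepsilon)r$, with
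$$|\mathcal E|\le2k\,e^{3\varepsilon k}(\omega_kr^k)^{-1}\log(M\varepsilon^{-3}).$$

For each row of the array and each $y\in\mathcal E$, take the point with coordinates $(a_i+y_{\sigma_i})/b$. Here $a_i\in\{0,\dots,b-1\}$ and $\sigma_i$ are the first letter and the role in column $i$. In every $k$-dimensional projection, each cell of side $1/b$ then contains a scaled $k$-dimensional projection of $\mathcal E$. The minimax distance is thus at most $(1+\varepsilon)r/b\le e^{6\varepsilon}r_k$. Since $b^k\le e^{-4\varepsilon k}n\omega_kr^k$, inequality (4) shows that there are at most $n/k^2$ points.

*Case 2: $k>K$ and $\log n/(C\Lambda)<k\le\kappa\log n$.* Put $r=e^{4\varepsilon+\Lambda/k}r_k$. As $\Lambda\le\frac12\log n$, (1) and the choice of $\kappa$ give $r\le\varepsilon^2\sqrt k$. Moreover,
$$\log\{p\sqrt k/(\varepsilon r)\}\le\log(5pn/\varepsilon)\le2e^\Lambda.$$
Lemma 5 therefore gives a design with at most $4ke^{-\varepsilon k}n\le n/k^2$ points. Its projections have minimax distance at most $(1+\varepsilon)r\le\exp(5\varepsilon+C\Lambda^2/\log n)\,r_k$.

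*Case 3: $\kappa\log n<k\le(\log n)^2$.* The volume bound is no longer accurate, so we derive a sampling distribution from an optimal design by the method of types. Write $\rho=\rho_k(n)$. By (1), $\rho\ge c\sqrt k$ with $c=e^{-1/\kappa}/5$. Round an $n$-point minimax design on $[0,1]^k$ to a grid with $A=\lceil1/(\varepsilon c)\rceil$ levels. Its minimax distance becomes at most $(1+\varepsilon)\rho$. The *type* of a grid point is the empirical distribution of its $k$ coordinates. There are at most $Q=(k+1)^A$ types.

Fix $x\in[0,1]^k$. Every rearrangement of $x$ is within $(1+\varepsilon)\rho$ of one of the $n$ rounded points. So there is a rounded point whose uniformly random rearrangement is within $(1+\varepsilon)\rho$ of $x$ with probability at least $1/n$. Let $\nu$ be its type. A sample from the product measure $\nu^k$ has type $\nu$ with probability at least $1/Q$ (Cover and Thomas, 2006, Theorem 11.1.4), and it is then such a random rearrangement. Hence the set $B$ of grid points within $(1+\varepsilon)\rho$ of $x$ has $\nu^k(B)\ge1/(nQ)$.

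Split the coordinates into $L=\lceil2/(\varepsilon c)^2\rceil$ groups, each of size at most $2k/L$. Let $B_l$ be the set of grid points that agree with a point of $B$ outside group $l$. The Loomis–Whitney inequality for product measures (Finner, 1992) states that
$$\nu^k(B)^{L-1}\le\prod_{l=1}^L\nu^k(B_l).$$
Some $B_l$ therefore has measure at least $(nQ)^{-(1-1/L)}$. As $\sqrt{2k/L}\le\varepsilon\rho$, it lies within $r=(1+2\varepsilon)\rho$ of $x$. Note that $r\le\sqrt k$, because $\rho\le\sqrt k/2$.

The uniform mixture of $\nu^p$ over all types thus satisfies the hypothesis of Lemma 5 with $\alpha=Q^{-2}n^{-1+1/L}$. Since $Q$, $k$ and $\log p$ are all $n^{o(1)}$, we obtain at most $n^{1-1/L+o(1)}\le n/k^2$ points. Their projections have minimax distance at most $e^{3\varepsilon}\rho$.

*Case 4: $k>(\log n)^2$.* The center of the cube alone has minimax distance $\sqrt k/2$, and we show that this is nearly optimal. Move the center to the origin, and let $x$ be a uniformly random vertex. For any point $z$,
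$$\mathbb E\exp\{2(k/4-\|x-z\|^2)\}=e^{-2\|z\|^2}\prod_i\cosh(2z_i)\le1.$$
Summing over the points of an $n$-point minimax design gives $\exp\{2(k/4-\rho_k(n)^2)\}\le n$. Hence $\rho_k(n)^2\ge k/4-\frac12\log n\ge(1-2/\log n)\,k/4$. ∎

### Proof of Theorem 4

*Upper bound.* Fix $0<\varepsilon\le1/4$, and take $K$ and the design from Theorem 3. Add the design from Theorem 2 with run size $\lfloor(1-\varepsilon)n\rfloor$, and pad to $n$ points. Since $\rho_k(n)\ge\gamma_kn^{-1/k}$ by (2), we get $\log\Psi(n,p)\le C\Lambda^2/\log n+O(\varepsilon)$ for large $n$. Now let $\varepsilon\to0$.

*Lower bound.* The argument adapts the standard device of showing that columns must be distinct, used for covering arrays (Colbourn, 2004) and for dispersion (Aistleitner et al., 2017). Since $\Psi\ge1$, we may assume that $\Lambda\ge(\log n)^{1/3}$. Put $k=\lceil2\log n/\Lambda\rceil$, so that $k\to\infty$ and $k=o(\log n)$. Given an $n$-point design, let $R=\max_{|u|=k}\rho(\mathcal D_u)$. We first show that
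$$\log(R/r_k)\ge\Big(\frac14-o(1)\Big)\frac{\Lambda^2}{\log n}.\tag{5}$$

If $R\ge1/5$, then (1) gives $\log(R/r_k)\ge(\frac12-o(1))\Lambda$, which is stronger. So suppose that $R<1/5$.

For $y\in[0,1]^{k-2}$, let $T$ be the set of runs whose first $k-2$ coordinates form a vector within $R$ of $y$. By averaging, we can choose $y$ with $|T|\le n\omega_{k-2}R^{k-2}$. For each remaining factor $i$, average again to find $a_i\in[0,1]$ such that
$$A_i=\{\text{runs in }T\text{ whose }i\text{th coordinate is within }R\text{ of }a_i\}$$
has at most $2R|T|$ members.

These sets are distinct. For $i\ne j$, choose $a'\in\{0,1\}$ with $|a'-a_j|\ge1/2$. Some run is within $R$ of $(y,a_i,a')$ on the factors $1,\dots,k-2,i,j$. This run lies in $A_i$ but not in $A_j$.

There are at most $(n+1)^t$ sets of at most $t$ runs, so
$$\log(p-k+2)\le2n\omega_{k-2}R^{k-1}\log(n+1).$$
Take logarithms, and use $\omega_k/\omega_{k-2}=2\pi/k$ and $r_k^k=(n\omega_k)^{-1}$. With (1), this gives
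$$(k-1)\log(R/r_k)\ \ge\ \Lambda-\frac{\log n}{k}-O(\log\log n)\ \ge\ \Big(\frac12-o(1)\Big)\Lambda.$$
As $k-1\le2\log n/\Lambda$, (5) follows.

It remains to compare $r_k$ with $\rho_k(n)$. Fix $0<\varepsilon\le1/4$, and apply Lemma 5 with $p=k$ and $r=e^{4\varepsilon}(\log n)^{1/k}r_k$. For large $n$ we have $r\le\varepsilon^2\sqrt k$, and the design has $O(ke^{-\varepsilon k}n)\le n$ points. Hence
$$\log\{\rho_k(n)/r_k\}\le5\varepsilon+k^{-1}\log\log n=5\varepsilon+o(\Lambda^2/\log n).$$
Subtracting this from (5) and letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Corollary 1

Both sufficiency statements follow from the upper bound in Theorem 4. Conversely, suppose that $\Lambda\ge a\sqrt{\log n}$ along a subsequence, for some $a>0$. Since $\Psi$ is nondecreasing in $p$, we may reduce $p$ so that $\Lambda\sim a\sqrt{\log n}$. The lower bound in Theorem 4 then gives $\liminf\Psi\ge e^{a^2/4}$ along that subsequence. If $\Lambda\ne o(\sqrt{\log n})$, this applies for some $a>0$. If $\Lambda\ne O(\sqrt{\log n})$, it applies for every $a$. ∎
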